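# A Liouville Theorem and Global Convergence for Physical Learning in Linear Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coercivity of a linear circuit measures how fast a local learning rule reduces its error. We ask what it measures for an ensemble of circuits, and find that it is a rate of volume contraction. Equilibrium Propagation (EP), Coupled Learning (CL), and Adjoint Coupled Learning (AL) each satisfy an exact Liouville theorem, with volume weighted by a product of two circuit determinants. We use this to prove global convergence in circuits with hidden nodes, where edges are removed when their conductances vanish. With one output and any target, EP and CL almost surely never disconnect the circuit, and they converge exponentially unless the surviving circuit has constant output. With two outputs, EP can disconnect the circuit on an open set of initial conditions. With any number of outputs, for almost every target and initial condition, EP either disconnects the circuit or converges exponentially to a global minimizer of the loss of the surviving circuit. This holds although deep circuits have spurious fixed points with no linearly unstable direction.

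## 1. Introduction

A network of adjustable resistors can learn without a processor. Kirchhoff's laws carry information across the network, and each resistor responds only to the voltage drops that it sees. The standard rules are *Equilibrium Propagation* (EP) [3] and *Coupled Learning* (CL) [4], and the latter has been realized in the laboratory [5]. Such a device may begin training far from any solution, so one would like guarantees that hold from a typical initial condition.

McGinnis, Li, and Mori [1] added a third rule, *Adjoint Coupled Learning* (AL). They proved that all three converge exponentially near any solution satisfying a rank condition called *coercivity*, and that for almost every target all solutions are coercive. Their kite circuit has non-coercive solutions for one target. For the other targets it has spurious fixed points, where learning stops at nonzero error. They suggest that typical trajectories miss these points because the points have codimension two. Dimension alone cannot decide this, since a single point may attract an open set.

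Few global results are known for these rules. McGinnis, Kline, and Mori [2] showed that EP and CL conserve the norm of the conductance vector, a law refined by Dangol [6], and they proved convergence for crossbar arrays. For a general circuit with a source, a ground, and one output node, they proved that either training succeeds or some conductance tends to zero [2, Theorem 4.1]. They left open whether deleting such edges can disconnect the circuit [2, Remark 4.2]. A different rule, which clamps the outputs fully, converges globally when there are no hidden nodes [8, 9]. With hidden nodes it converges along a subsequence to a stationary point, which is a global minimizer if it is interior [9].

In this paper we ask: *what does physical learning do to volume in the space of conductances?* Under each rule the error obeys a linear equation $\dot r=-Kr$, and coercivity is the invertibility of the small matrix $K$. We show that a suitably weighted volume contracts at exactly the rate $\operatorname{tr}K$ (Theorem 4.1). This is true even for CL, which is not a gradient flow.

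With one output, learning is therefore an incompressible flow run on a variable clock. This yields a global convergence theorem for every target (Theorem 5.1). In the setting of [2, Theorem 4.1] it gives exponential convergence from almost every initial condition, whether or not edges are lost (Corollary 5.2). With several outputs, disconnection can occur with positive probability (Proposition 6.1). We prove that EP otherwise finds a global minimizer on the surviving circuit, for almost every target and initial condition (Theorem 7.6).

The last result does not follow from the avoidance of strict saddles [10, 11], because layered circuits have non-strict spurious fixed points for an open set of targets. Achour, Hryniewicz, and Westdickenberg [12] treat a class of non-strict saddles by blow-up; we argue through volume instead. Our starting point is the classical fact that a network response is a Möbius function of each single element [13]. Proving almost sure convergence with a density follows an idea of Rantzer [14], and Lemma 7.2 is a real version of Teissier's idealistic Bertini theorem [15].

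Section 2 illustrates the mechanism on a voltage divider, and Section 3 fixes notation. Section 4 proves the Liouville theorem. Section 5 treats one output, Section 6 exhibits two obstacles that arise with more, and Section 7 treats any number of outputs. We work throughout in the continuous-time, small-nudge limit.

## 2. A Primer: The Voltage Divider

Join an output node to a source at voltage $1$ by a conductance $k_1$, and to ground by a conductance $k_2$. The output is $\Psi=k_1/(k_1+k_2)$. For a target $w$ and error $r=\Psi-w$, EP reads

$$
\dot k=-r\,\nabla\Psi=\frac{r}{(k_1+k_2)^2}\,(-k_2,\;k_1).
$$

Apart from the scalar factor, this is a rigid rotation of the plane. Training comes to rest because the scalar factor vanishes at $r=0$. The rotation itself preserves area and would carry on.

The same picture holds for every circuit with one output. The sum $k_1+k_2$ becomes the determinant of the circuit, and the rotation becomes a polynomial vector field of zero divergence. Both the non-coercive and the disconnected configurations are zeros of this field, and an incompressible flow cannot funnel a set of positive volume into its zeros.

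## 3. Mathematical Set-Up

**Circuits.** We follow the notation of [1]. A circuit has $M$ edges with conductances $k_e$ and incidence vectors $d_e$. Its Laplacian is $L=\sum_e k_ed_ed_e^\top$. The input nodes are held at voltages $v$, and the columns of $P$ are their coordinate vectors. Every node is joined by a path to some input. The output matrix $Q$ has $O$ independent columns, which vanish on the input nodes. Set

$$
\hat L=\begin{bmatrix}L&P\\P^\top&0\end{bmatrix},\qquad \hat v=\begin{bmatrix}0\\v\end{bmatrix},
$$

and pad $Q$ and $d_e$ with zeros to obtain $\hat Q$ and $\hat d_e$. The output, error, loss, and Jacobian are

$$
\Psi(k)=\hat Q^\top\hat L^{-1}\hat v,\qquad r=\Psi-w,\qquad \Phi=\tfrac12\|r\|^2,\qquad J=\nabla_k\Psi. \tag{3.1}
$$

A point is *coercive* if $J$ has rank $O$. When $O=1$, the *coercivity constant* is $c(k)=\|\nabla\Psi\|^2$.

**Forests.** Let $T(k)=\pm\det\hat L$ be the determinant of the block of $L$ on the non-input nodes. The all-minors matrix-tree theorem [16] gives

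$$
T=\sum_{\mathcal F}k^{\mathcal F},\qquad T\Psi=\sum_{\mathcal F}k^{\mathcal F}\psi_{\mathcal F},\qquad k^{\mathcal F}:=\prod_{e\in\mathcal F}k_e. \tag{3.2}
$$

The sums run over spanning forests with exactly one input in each tree. The *forest value* $\psi_{\mathcal F}$ is the output obtained when every node takes the voltage of the input in its tree. It equals $\Psi$ at the indicator vector of $\mathcal F$.

**Learning dynamics.** Let $D=(\hat Q^\top\hat L^{-1}\hat Q)^{-1}$. Clamping the outputs to $w$ gives the reference system

$$
\tilde L\begin{bmatrix}\hat x\\ \mu\end{bmatrix}=\begin{bmatrix}\hat v\\ w\end{bmatrix},\qquad \tilde L=\begin{bmatrix}\hat L&\hat Q\\ \hat Q^\top&0\end{bmatrix}.
$$

Its adjoint error is $\mu=Dr$. We write $J_*=\nabla_k\mu$ and $T_*=T/\det D=\pm\det\tilde L$. By [1, Section 4], the three rules are $\dot k=F(k)$ with

$$
F^{\rm EP}=-J^\top r,\qquad F^{\rm CL}=-J^\top Dr,\qquad F^{\rm AL}=-J_*^\top\mu .
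$$

Since $\Psi$ is homogeneous of degree zero, $Jk=0$. Hence EP and CL conserve $\|k\|$ [2].

**Removal of edges.** For EP and CL we use the convention of [2]. Training proceeds in *stages*, each of which is a maximal solution in the open positive orthant of the current circuit. If $\inf T=0$ during a stage, we say that training *disconnects* the circuit. By (3.2), this means that $k$ accumulates at a configuration in which some node has no conducting path to an input.

Otherwise the stage lies in a compact set on which $F$ is smooth. It then either lasts forever or reaches the boundary of the orthant. In the second case we delete the edges of zero conductance and begin the next stage. All quantities are computed on the current circuit, and "null" refers to Lebesgue measure.

**Lemma 3.1.** *Choose a null set in the orthant of each subcircuit. For almost every initial condition, edges are removed one at a time and no stage begins in a chosen set.*

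*Proof.* We use induction on $M$. For each circuit with one edge fewer, the exceptional initial conditions form a null subset of a facet of the orthant. Let $Y$ be the union of these subsets and of the faces of codimension at least two, intersected with $\{T>0\}$. The orbits that meet $Y$ form the image of a subset of $\mathbb R\times Y$ under the flow. The flow is locally Lipschitz and $\mathbb R\times Y$ has zero $M$-dimensional measure, so this image is null. ∎

## 4. Coercivity as Contraction of Volume

Write $\partial_e=\partial/\partial k_e$ and define

$$
u_e=\hat d_e^\top\hat L^{-1}\hat v,\qquad b_e=\hat Q^\top\hat L^{-1}\hat d_e,\qquad R_{ee'}=\hat d_e^\top\hat L^{-1}\hat d_{e'}.
$$

Thus $u_e$ is the free voltage drop across $e$, and $e$ is *active* if $u_e\ne0$. From $\partial_e\hat L=\hat d_e\hat d_e^\top$ we obtain

$$
\partial_e\Psi=-u_eb_e,\quad \partial_{e'}u_e=-R_{ee'}u_{e'},\quad \partial_{e'}b_e=-R_{ee'}b_{e'},\quad \partial_eT=R_{ee}T. \tag{4.1}
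$$

In particular $\partial_e^2\Psi=-2R_{ee}\,\partial_e\Psi$, which is to say

$$
\partial_e\big(T^2\,\partial_e\Psi\big)=0. \tag{4.2}
$$

**EP and AL.** For EP we have $F_e=-\langle\partial_e\Psi,r\rangle$, so (4.2) gives

$$
\partial_e(T^2F_e)=-T^2\|\partial_e\Psi\|^2 .
$$

This calculation used only the form (3.1) and the rank-one dependence of $\hat L$ on $k_e$. The adjoint error has the same form, with $\tilde L$ in place of $\hat L$. For AL, therefore,

$$
\partial_e(T_*^2F_e)=-T_*^2\|\partial_e\mu\|^2 .
$$

**CL.** Here $F_e=-\langle\partial_e\Psi,Dr\rangle=u_eb_e^\top Dr$. We have $\partial_eD=Db_eb_e^\top D$, and hence $\partial_e\log\det D=b_e^\top Db_e$. By (4.2),

$$
\partial_e(T^2F_e)=T^2F_e\,\partial_e\log\det D-T^2\langle\partial_e\Psi,D\,\partial_e\Psi\rangle .
$$

Replacing the weight $T^2$ by $T^2/\det D=TT_*$ cancels the first term:

$$
\partial_e(TT_*F_e)=-TT_*\langle\partial_e\Psi,D\,\partial_e\Psi\rangle .
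$$

**Summary and comparison.** In each column of the following table, the time derivative of the error is $-K$ times the error.

| | EP | CL | AL |
|---|---|---|---|
| Error | $r$ | $r$ | $\mu$ |
| Matrix $K$ | $JJ^\top$ | $JJ^\top D$ | $J_*J_*^\top$ |
| Weight $\omega$ | $T^2$ | $TT_*$ | $T_*^2$ |

Each rule multiplies the voltage drops of two states. A state contributes the factor $T_*$ if its output voltages are clamped, and $T$ otherwise. Summing the identities above over the edges and applying Liouville's formula gives the following.

**Theorem 4.1 (Liouville theorem).** *For every circuit and target, each of EP, CL, and AL satisfies*

$$
\operatorname{div}(\omega F)=-\omega\operatorname{tr}K
$$

*on the positive orthant. Its flow $\phi_t$ therefore satisfies*

$$
\omega(\phi_tk)\,\det\nabla\phi_t(k)=\omega(k)\exp\Big(-\int_0^t\operatorname{tr}K(\phi_sk)\,ds\Big).
$$

*When $O=1$, weighted volume shrinks by the same factor as the error. The measures $T^2dk/|r|$, $TT_*\,dk/|r|$, and $T_*^2\,dk/|\mu|$ are then invariant off the solution set under EP, CL, and AL, respectively.*

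**Remark 4.2.** The identities hold edge by edge, and $\omega$ does not depend on $(v,w)$. The divergence formula thus extends to circuits with untrained edges. It also extends to batches of examples, for which the contraction rates add.

## 5. Global Convergence with One Output

In this section $O=1$. Then $D$ is a positive scalar, so EP and CL have the same orbits [7].

**Theorem 5.1.** *Suppose that $\Psi$ is not constant, and let $w$ be any target. For almost every $k(0)>0$, neither EP nor CL disconnects the circuit, and one of the following occurs.*

1. *We have $\inf_{t\ge0}c(k(t))>0$, and $k(t)$ converges exponentially to a point where $\Psi=w$.*
2. *After a finite time the surviving circuit has constant output. This constant is a forest value lying strictly between $\Psi(k(0))$ and $w$.*

*Proof.* Consider a subcircuit with nonconstant output, and set

$$
X=T^2\nabla\Psi=T\,\nabla(T\Psi)-(T\Psi)\,\nabla T .
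$$

This is a polynomial vector field on the whole space of real conductances. It is tangent to the spheres $\|k\|=\text{const}$, and it has zero divergence by (4.2). Its flow is therefore complete and preserves volume on every ball about the origin. By Poincaré's recurrence theorem, almost every point is recurrent in both directions of time. Almost every point also has $X\neq0$ and $r\ne0$. By Lemma 3.1, we may assume that every stage with nonconstant output begins at a point with these three properties.

From such a point, follow $X$ if $r<0$ and $-X$ if $r>0$. The function $\Psi$ is strictly monotone along this orbit while the orbit remains in the open orthant. Recurrence thus forces it to reach the boundary in finite time. Let $\Gamma$ be the compact arc traced up to the first such time.

The field $X$ has no zero on $\Gamma$, because a nonconstant orbit cannot reach a zero in finite time. On the other hand, (3.2) shows that $T\Psi=0$ wherever $k\ge0$ and $T=0$, so $X$ vanishes at all such points. It follows that $T$ and $c=\|X\|^2/T^4$ have positive lower bounds on $\Gamma$, and so does $D$.

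Since $\dot r=-Kr$, the error keeps its sign. The EP and CL fields are $-rT^{-2}X$ and $-DrT^{-2}X$, so the whole stage lies on $\Gamma$. Hence it does not disconnect the circuit, and $c$ and $K$ are bounded below during it.

There are finitely many stages. If the last has nonconstant output, then $|r|$ decays exponentially. Since $\|\dot k\|\le C|r|$, we are in case 1. Otherwise the constant output equals the value of any forest of the surviving circuit. It lies strictly between $\Psi(k(0))$ and $w$, because $r$ has decreased strictly in size and has kept its sign. ∎

**Corollary 5.2.** *Suppose that every input is at voltage $0$ or $1$ and that $\Psi$ is not constant.*

1. *If the output is a node voltage and $w\in[0,1]$, then EP and CL converge exponentially to a solution from almost every initial condition.*
2. *If the output is a difference of two node voltages and $|w|\le1$, the same holds for almost every initial condition with $w\,\Psi(k(0))\ge0$.*

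*Proof.* The forest values lie in $\{0,1\}$ in the first case and in $\{-1,0,1\}$ in the second. ∎

The kite circuit of [1] also has forest values in $\{-1,0,1\}$. Convergence there is thus almost surely exponential even at the critical target $w=0$.

**Slow training is rare.** Incompressibility also bounds the probability of slow training by a quantity that involves only the untrained circuit.

**Proposition 5.3.** *Draw $k(0)>0$ from a probability density of the form $T(k)^2g(\|k\|)$, and let $\bar r=\max_{\mathcal F}|\psi_{\mathcal F}-w|$. For $\varepsilon,t>0$, let $E$ be the event that at time $t$ the first stage of EP is still running and $|r|\ge\varepsilon$. Then*

$$
\mathbb P(E)\le2\,\mathbb P\Big(c(k(0))\le\frac{2\bar r}{\varepsilon t}\Big).
$$

*Proof.* With the clock $ds=|r|\,dt$, EP becomes the flow $\theta_s$ of $-\operatorname{sgn}(r)\nabla\Psi$ on $\{k>0,\ r\ne0\}$. This flow preserves $\mathbb P$ by (4.2) and the conservation of $\|k\|$. Moreover $d|r|/ds=-c$.

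On $E$ the flow is defined for $s\le\varepsilon t$, and $\int_0^{\varepsilon t}c\,ds\le\bar r$. The orbit thus spends at least half of this interval in $B=\{c\le2\bar r/(\varepsilon t)\}$. By Fubini's theorem,

$$
\tfrac12\varepsilon t\,\mathbb P(E)\le\int_0^{\varepsilon t}\mathbb P\big(E\cap\theta_s^{-1}B\big)\,ds\le\varepsilon t\,\mathbb P(B).\qquad∎
$$

## 6. Disconnection and Degenerate Saddles

We now allow several outputs. From here on, $F=-\nabla\Phi$ denotes the EP field.

**Example of disconnection.** Take a source at voltage $1$, a ground, and two output nodes with voltages $x_1,x_2$. Let $k_1$ and $k_2$ join the first output to the source and to ground. Let $k_3$ and $k_4$ join the second output to the first and to ground. Write $(k_3,k_4)=\varrho(\sin\vartheta,\cos\vartheta)$ and $q=k_3/(k_3+k_4)$, so that $q'(\vartheta)>0$. Then

$$
x_1=\frac{k_1}{k_1+k_2+\varrho\,q\cos\vartheta},\qquad x_2=qx_1 .
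$$

Every target with $0<w_2<w_1<1$ is attainable.

**Proposition 6.1.** *For all targets near $(3/4,1/4)$, there is a nonempty open set of initial conditions from which EP drives $k_3$ and $k_4$ to zero at the same finite time, with nonzero error.*

*Proof.* The loss is smooth in $(k_1,k_2,\varrho,\vartheta)$ up to $\varrho=0$. EP gives $\dot\varrho=-\partial_\varrho\Phi$ and $\dot\vartheta=-\varrho^{-2}\partial_\vartheta\Phi$. At $k_1=k_2=1$, $\varrho=0$, and $w=(3/4,1/4)$, we have $r_1=-\frac14$, $r_2=\frac q2-\frac14$, and

$$
\partial_\vartheta\Phi=\tfrac12r_2\,q'(\vartheta),\qquad \partial_\varrho\Phi=-\tfrac14(r_1+qr_2)\,q\cos\vartheta .
$$

The first expression is negative at $q=0.4$ and positive at $q=0.6$. The second is positive for all $q\in[0.4,0.6]$.

For some $\delta>0$ these signs persist for nearby targets whenever $|k_1-1|$, $|k_2-1|$, and $\varrho$ are at most $\delta$. In this region $q$ cannot leave $[0.4,0.6]$, the radius $\varrho$ decreases at a rate bounded below, and $\dot k_1,\dot k_2$ are bounded. Start with $q\in(0.4,0.6)$, with $k_1,k_2$ within $\delta/2$ of $1$, and with $\varrho$ small enough. Then $\varrho$ reaches zero before $k_1$ or $k_2$ leaves the region, and $r_1$ stays near $-\frac14$. ∎

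**Spurious fixed points.** We regard $\Psi$ as a function on $\Omega=\{k\in\mathbb R^M:T\ne0\}$, so that limits on the boundary of the orthant need no separate treatment. Let $\mathcal A$ be the affine hull of the forest values. By (3.2) it is the affine hull of $\Psi(\Omega)$. Since $\Psi$ is rational, it is also the affine hull of the image of any nonempty open subset of $\Omega$.

Let $\bar w$ be the orthogonal projection of $w$ onto $\mathcal A$, so that $\Phi=\frac12\|\Psi-\bar w\|^2+\text{const}$. We call a fixed point *spurious* if $\Psi\ne\bar w$ there. If the circuit has even one coercive point, then $\mathcal A=\mathbb R^O$ and $\bar w=w$, and this is the notion used in [1].

Put $p_e=\langle r,b_e\rangle$. This is the drop across $e$ when the current $Qr$ is injected with the inputs grounded. By (4.1),

$$
F_e=u_ep_e,\qquad A:=\nabla^2\Phi=J^\top J+H,\qquad H_{ee'}=R_{ee'}(u_ep_{e'}+p_eu_{e'}). \tag{6.1}
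$$

**Example of degeneracy.** Take layers $0,\dots,n$ of two nodes each, with $n\ge3$, and join consecutive layers completely. Layer $0$ consists of the source and the ground, and layer $n$ consists of the outputs. The forest values include $(0,0)$, $(1,1)$, and $(1,0)$, so $\bar w=w$.

Let $w_1\ne w_2$ have mean $a\in(0,1)$. Put conductance $a$ on the edges at the source, $1-a$ on the edges at ground, and $1$ elsewhere. Every non-input node then has voltage $a$, so $u$ is supported on the first layer of edges. The error is a nonzero multiple of $(1,-1)$. Its response is $r/2$ on the outputs and zero elsewhere, so $p$ is supported on the last layer of edges. This is a spurious fixed point.

A current injected into layer $1$ produces a voltage that is constant on layers $2,\dots,n$. Indeed, its symmetric part raises all non-input nodes equally, and its antisymmetric part affects only layer $1$. Hence $R_{ee'}=0$ between the first and last layers of edges, so $H=0$ and $A=J^\top J\ge0$. Thus, for an open set of targets, EP has a spurious fixed point with no linearly unstable direction.

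## 7. Global Convergence with Many Outputs

Near a fixed point like the last one, the flow contracts strongly in the directions in which the circuit can still learn. We show that these directions account for almost all of the contraction in Theorem 4.1. The flow in the remaining directions is then too close to incompressible to trap a set of positive measure.

**Standard tools.** We use the following facts.

- **(F1)** A forward orbit of an analytic gradient flow that stays in a compact set has finite length and converges to a critical point. Near a critical point $k^*$ one has $|\Phi-\Phi(k^*)|\le\|\nabla\Phi\|$ [17].
- **(F2)** If the linearization at a fixed point has a positive eigenvalue, the points whose forward orbits stay in a small neighborhood lie in a $C^1$ submanifold of positive codimension [18, Theorem III.7].
- **(F3)** Suppose that the linearization of a smooth field at a fixed point is symmetric and negative semidefinite. Then there is a locally invariant $C^4$ center manifold $W$ tangent to its kernel. There is also a $C^1$ submersion from a neighborhood of the point to $W$, which fixes the point and maps solutions to solutions [19, Chapter 5].
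- **(F4)** Semialgebraic sets are finite unions of smooth manifolds, and semialgebraic families of nonempty sets have semialgebraic selections. Semialgebraic maps are $C^1$ off a null set. In a semialgebraic family of functions of one variable, the number of intervals of monotonicity is uniformly bounded [20].

**Structure of the Hessian.** For a symmetric matrix $B$, let $\sigma_n(B)$ be the sum of its $n$ smallest eigenvalues. Equivalently, $\sigma_n(B)$ is the minimum of $\operatorname{tr}(B\Pi)$ over orthogonal projectors $\Pi$ of rank $n$.

**Lemma 7.1.** *Let $k^*\in\Omega$ be a fixed point and let $n=\dim\ker J(k^*)$.*

1. *If $A(k^*)\ge0$, then $A(k^*)=J^\top J$.*
2. *Near $k^*$ we have $\sigma_n(A)\le\sigma_n(J^\top J)+C\|F\|$.*

*Proof.* If $e$ is inactive at $k^*$, then $A_{ee}=0$. When $A\ge0$, the whole row $e$ of $A$ must vanish. Row $e$ of $J^\top J$ vanishes too, and hence so does row $e$ of $H$. If $e$ and $e'$ are both active, then $p_e=p_{e'}=0$, so $H_{ee'}=0$. This proves part 1.

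At any point, (6.1) gives

$$
H_{ee}=2R_{ee}F_e,\qquad u_eH_{ee'}u_{e'}=R_{ee'}\big(u_e^2F_{e'}+u_{e'}^2F_e\big).
$$

The first identity is the edgewise Liouville identity for EP, and it gives $\operatorname{tr}H=O(\|F\|)$. Since $J$ has columns $-u_eb_e$, the second gives $JHJ^\top=O(\|F\|)$.

Near $k^*$, the $M-n$ largest eigenvalues $\lambda_i$ of $J^\top J$ are bounded away from zero. They have orthonormal eigenvectors $\lambda_i^{-1/2}J^\top\xi_i$ with $\|\xi_i\|=1$. If $\Pi$ projects onto the orthogonal complement of these vectors, then

$$
\operatorname{tr}(A\Pi)=\sigma_n(J^\top J)+\operatorname{tr}H-\sum_i\lambda_i^{-1}\xi_i^\top JHJ^\top\xi_i .
$$

Part 2 follows. ∎

**Generic targets.** Call $w$ *generic* if every compact subset of $\Omega$ has a constant $C$ such that, on that subset,

$$
\|Jz\|\le C\big(\|Az\|+\|F\|\big)\qquad\text{for all unit vectors }z\in\mathbb R^M. \tag{7.1}
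$$

**Lemma 7.2.** *Almost every target is generic.*

*Proof.* It suffices to treat $k$ in a closed ball in $\Omega$ and $w$ in a cube. Write $\zeta=(k,z)$ and $g(\zeta,w)=\langle\Psi(k)-w,J(k)z\rangle$. Then

$$
\nabla_wg=-Jz,\qquad\nabla_\zeta g=(Az,-F),\qquad|g|\le\|F\| .
$$

Let $Y_{m,s}$ be the set of $w$ for which some $\zeta$ satisfies $g=s$ and $\|\nabla_wg\|>m\|\nabla_\zeta g\|$. Select such a $\zeta$ semialgebraically in $(m,s,w)$. Differentiating $g(\zeta(w),w)=s$ shows that $\|\nabla_w\zeta\|>m$ almost everywhere on $Y_{m,s}$.

Along each coordinate line, the components of $\zeta$ are bounded and have a uniformly bounded number of monotone pieces. Hence $\int_{Y_{m,s}}\|\nabla_w\zeta\|\,dw\le C$, with $C$ independent of $m$ and $s$. Thus $|Y_{m,s}|\le C/m$.

Suppose that (7.1) fails at $w$ for every constant. Since $J$ is bounded, $g\to0$ along a sequence of worsening violations. For each $m$, the set $\{s:w\in Y_{m,s}\}$ therefore has $0$ in its closure. Being semialgebraic, it contains $0$, or all small positive $s$, or all small negative $s$. Hence

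$$
w\in Y_{m,0}\ \cup\ \liminf_{j\to\infty}Y_{m,1/j}\ \cup\ \liminf_{j\to\infty}Y_{m,-1/j}.
$$

By Fatou's lemma this set has measure at most $3C/m$, and $m$ is arbitrary. ∎

**Lemma 7.3.** *Let $w$ be generic, let $k^*$ be a spurious fixed point, and let $n=\dim\ker J(k^*)$. Near $k^*$, the set of fixed points has dimension less than $n$.*

*Proof.* Otherwise there is a connected $n$-dimensional manifold $\mathcal N$ of spurious fixed points on which $\operatorname{rank}J\ge M-n$. Its tangent vectors lie in $\ker A$, and hence in $\ker J$ by (7.1). So $\Psi$ is constant on $\mathcal N$. Fix $k\in\mathcal N$. By the Implicit Function Theorem, the level set of $\Psi$ through $k$ lies locally in an $n$-dimensional manifold. It therefore coincides with $\mathcal N$ near $k$.

Let $k'$ be any point near $k$. Let $k''$ agree with $k$ on the edges that are active at $k$, and with $k'$ on the others. Changing inactive conductances does not change the free state. Hence $k''$ lies in $\mathcal N$ and has the same error $r$ and the same active edges as $k$. As $k''$ is a fixed point, $\langle r,b_e(k'')\rangle=0$ on those edges. The resolvent identity now gives

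$$
\langle r,\Psi(k')-\Psi(k'')\rangle=-\sum_e(k_e'-k_e'')\,u_e(k')\,\langle r,b_e(k'')\rangle=0 .
$$

Thus $\langle r,\Psi\rangle$ is constant near $k$, so $r$ is normal to $\mathcal A$. This means that $\Psi(k)=\bar w$, a contradiction. ∎

**Nearly incompressible flows.** The next lemma replaces Poincaré recurrence. Under its hypothesis, an orbit can lose much volume only by lingering near weak saddles, and only a small fraction of points can linger.

**Lemma 7.4.** *Let $f=-G\nabla\varphi$ near $0\in\mathbb R^n$, where $\varphi$ is $C^3$ and $G$ is a $C^2$ field of symmetric positive definite matrices with $G(0)=I$. Suppose that $f(0)=0$, $\nabla f(0)=0$, and*

$$
\operatorname{div}f\ge-C_0\big(\|\nabla f\|^2+\|f\|\big).
$$

*Then there is a ball $V$ about $0$ such that the points with $f\neq0$ whose forward orbits stay in $V$ and have finite length form a null set.*

*Proof.* Set $\ell=\|\nabla f\|+\|f\|^{1/2}$, $\gamma=1/(4n)$, and $\epsilon=\gamma/(10n)$. We fix a small $\eta>0$, and then a ball $V$ that is small depending on $\eta$. For $z\in V$ with $\ell(z)>0$, let $B_z$ be the ball about $z$ of radius $3\eta\ell(z)$. On $B_z$ we have

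$$
\|\nabla f-\nabla f(z)\|\le C\eta\,\ell(z),\qquad\|f-f(z)\|\le C\eta\,\ell(z)^2,
$$

and hence $\ell\le2\ell(z)$. Let $\phi_t$ be the flow of $f$.

*Step 1: escape from one ball.* We claim that the fraction of $B_z$ that stays in $B_z$ for time $s/\ell(z)$ is at most $Ce^{-\gamma s/4}$.

If $\|f(z)\|\ge\ell(z)^2/4$, then the component of $f$ along $f(z)$ is at least $\ell(z)^2/8$ on $B_z$. Every orbit leaves within a bounded $s$, and the claim holds.

Otherwise $\|\nabla f(z)\|\ge\ell(z)/2$. Let $\Sigma$ be the symmetric part of $\nabla f(z)/\ell(z)$. Since $\nabla f=-G\nabla^2\varphi+O(\|f\|)$ and $G(0)=I$, our choice of $\eta$ and $V$ ensures that $\|\nabla f/\ell(z)-\Sigma\|\le\epsilon$ on $B_z$. Then $\frac13\le\|\Sigma\|\le1$, while $\operatorname{tr}\Sigma\ge-C_0\ell(z)>-\frac1{12}$. The top eigenvalue of $\Sigma$ is therefore at least $\gamma$.

Choose $a\in[\gamma/4,\gamma/2]$ at distance at least $\epsilon$ from the spectrum of $\Sigma$, and put $q(\xi)=\langle(\Sigma-a)\xi,\xi\rangle$. In the time $s$, the difference of two orbits in $B_z$ solves $\xi'=(\Sigma+E(s))\xi$ with $\|E\|\le\epsilon$. Hence

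$$
\frac{d}{ds}q(\xi)=2a\,q(\xi)+2\|(\Sigma-a)\xi\|^2+2\langle(\Sigma-a)\xi,E\xi\rangle\ge2a\,q(\xi).
$$

If $\xi(0)$ is parallel to a top eigenvector, then $q(\xi(0))\ge\frac\gamma2\|\xi(0)\|^2$. If both orbits remain in $B_z$ until time $s$, it follows that $\|\xi(0)\|\le Ce^{-as}\operatorname{diam}B_z$. Fubini's theorem proves the claim.

*Step 2: escape times are exponentially integrable.* Let $\Theta(z)/\ell(z)$ be the first time at which the orbit of $z$ is at distance $\eta\ell(z)$ from $z$. By Vitali's lemma, we can cover $V\cap\{\ell>0\}$ by balls of radius $\eta\ell(z_i)$ about points $z_i$, with finite total volume. A point of the $i$th ball with $\Theta>s$ stays in $B_{z_i}$ for time $s/(2\ell(z_i))$. Step 1 gives $|\{\Theta>s\}|\le Ce^{-\gamma s/8}$. So $e^{\beta\Theta}$ is integrable on $V\cap\{\ell>0\}$ for $\beta=\gamma/16$.

*Step 3: summation along orbits.* Let $Z$ be the set of points with $f\ne0$ whose forward orbits stay in $V$. For $z\in Z$ put

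$$
S(t)=C_0\int_0^t\ell(\phi_sz)^2\,ds,
$$

so that $\det\nabla\phi_t(z)\ge e^{-S(t)}$. Since $\varphi$ decreases strictly along these orbits, $Z$ is covered by the sets

$$
Z_h=\{z\in Z:\varphi(\phi_1z)\le h<\varphi(z)\},\qquad h\in\mathbb Q .
$$

For each $h$, the images $\phi_j(Z_h)$, $j=0,1,2,\dots$, are disjoint. A change of variables gives

$$
\int_{Z_h}\sum_{j\ge0}e^{\beta\Theta(\phi_jz)-S(j)}\,dz\le\int_{V\cap\{\ell>0\}}e^{\beta\Theta}<\infty .
$$

For almost every $z\in Z$ the terms of the series tend to zero. Therefore

$$
S(j)\to\infty,\qquad\text{and}\qquad\beta\,\Theta(\phi_jz)\le S(j)\ \text{ for all large }j. \tag{7.2}
$$

*Step 4: (7.2) forces infinite length.* Start from a large integer $j_0$ and define $j_{m+1}=j_m+\lceil\Theta_m/\ell_m\rceil$, where $\Theta_m$ and $\ell_m$ are evaluated at $z_m=\phi_{j_m}z$. Between the times $j_m$ and $j_{m+1}$, the orbit has length at least $\eta\ell_m$. It also stays in $B_{z_m}$, because its speed there is at most $4\ell_m^2\le\eta\ell_m$. By (7.2),

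$$
S(j_{m+1})-S(j_m)\le4C_0\ell_m^2\big(\Theta_m/\ell_m+1\big)\le C\ell_m\,S(j_m).
$$

If the orbit had finite length, then $\sum_m\ell_m$ would converge and $S$ would stay bounded. This contradicts (7.2). ∎

**Convergence theorem for EP.** We now combine these estimates on a center manifold.

**Proposition 7.5.** *For a generic target, the points of $\Omega$ whose EP orbits converge to spurious fixed points form a null set.*

*Proof.* It suffices to show that each spurious fixed point $k^*$ has a neighborhood in which only a null set of points stay forever. Indeed, countably many such neighborhoods cover the spurious fixed points, a convergent orbit stays in one of them from some integer time on, and the flow maps are diffeomorphisms onto their images.

If $A(k^*)$ has a negative eigenvalue, we apply (F2). Otherwise $A(k^*)=J^\top J$ by Lemma 7.1, and (F3) provides a center manifold $W$ of dimension $n=\dim\ker J(k^*)$. Lemma 7.3 implies that $n\ge1$.

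Parametrize $W$ by a map $\chi$ with $\chi(0)=k^*$ and $\nabla\chi(0)$ an isometry. Since $F$ is tangent to $W$, we have $F\circ\chi=(\nabla\chi)f$, where

$$
f=-G\nabla(\Phi\circ\chi),\qquad G=(\nabla\chi^\top\nabla\chi)^{-1}.
$$

Differentiation gives $-A\nabla\chi=\nabla\chi\,\nabla f+O(\|f\|)$. Let $\Pi=\nabla\chi\,G\,\nabla\chi^\top$ be the projector onto the tangent space of $W$. Then

$$
(I-\Pi)A\Pi=O(\|f\|),\qquad\|A\Pi\|\le C\big(\|\nabla f\|+\|f\|\big),\qquad\operatorname{div}f=-\operatorname{tr}(A\Pi)+O(\|f\|).
$$

By the first relation, $A$ is block diagonal up to $O(\|f\|)$. Near $k^*$ its normal block is uniformly positive and its tangential block is small. Weyl's inequality thus gives $\operatorname{tr}(A\Pi)=\sigma_n(A)+O(\|f\|)$. Using Lemma 7.1, the minimum property of $\sigma_n$, and (7.1) in turn, we find

$$
\begin{aligned}
-\operatorname{div}f&\le\sigma_n(J^\top J)+C\|f\|\\
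&\le n\|J\Pi\|^2+C\|f\|\\
&\le C_0\big(\|\nabla f\|^2+\|f\|\big).
\end{aligned}
$$

Lemma 7.4 therefore applies. Orbits that stay near $k^*$ have finite length by (F1), so the nonconstant ones fill a null subset of $W$. The fixed points are null in $W$ by Lemma 7.3. Finally, a point of $\Omega$ whose orbit stays close enough to $k^*$ is mapped into the union of these two null sets by the submersion in (F3). The preimage of a null set under a submersion is null. ∎

**Theorem 7.6.** *Fix any circuit, input, and output matrix. For almost every target $w$ and almost every $k(0)>0$, one of the following occurs.*

1. *EP disconnects the circuit.*
2. *After finitely many edges are removed, $k(t)$ converges exponentially to a global minimizer of the loss of the surviving circuit. The limiting output is the orthogonal projection of $w$ onto the affine hull of that circuit's forest values.*

*In case 2, if the surviving circuit has at least one coercive point, the limit is a coercive solution of $\Psi=w$.*

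*Proof.* There are finitely many subcircuits. By Lemma 7.2 and Sard's theorem, almost every $w$ has two properties for each of them: it is generic, and $\bar w$ is a regular value of $\Psi:\Omega\to\mathcal A$. Fix such a target. By Proposition 7.5 and Lemma 3.1, for almost every $k(0)$ no stage begins on an orbit that converges to a spurious fixed point.

If training does not disconnect the circuit, its last stage stays forever in a compact subset of $\Omega$. By (F1) it converges to a fixed point $k_\infty$, and so $\Psi(k_\infty)=\bar w$. The range of $J$ is parallel to $\mathcal A$, which gives $F=-J^\top(\Psi-\bar w)$. Since $\bar w$ is a regular value, there is $\nu>0$ such that near $k_\infty$

$$
\frac{d}{dt}\|\Psi-\bar w\|^2=-2\|J^\top(\Psi-\bar w)\|^2\le-2\nu\|\Psi-\bar w\|^2 .
$$

Thus $\|\Psi-\bar w\|$ and $\|\dot k\|$ decay exponentially. If the surviving circuit has a coercive point, then $\mathcal A=\mathbb R^O$ and $\bar w=w$, and regularity is coercivity. ∎

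**Remark 7.7 (Regression).** Theorem 7.6 also holds for batch EP with one output vector $q$ and any list of inputs $v_1,\dots,v_O$, for almost every vector of labels. By the symmetry of $\hat L$, the predictions are $[\hat v_1\cdots\hat v_O]^\top\hat L^{-1}\hat q$. They have the form (3.1) and satisfy (3.2), which is all that the proof used.

**Adjoint Coupled Learning.** AL dissipates $\|k\|$ [7], so it could conceivably reduce its loss by shrinking the whole circuit. A shorter argument shows that this almost never happens while the ratios of the conductances stay bounded.

**Proposition 7.8.** *Suppose that two input nodes are joined by a path. For every target and almost every $k(0)$, if $k/\|k\|$ stays in a compact subset of the open orthant, then AL converges to a solution with positive conductances.*

*Proof.* The loss $\Phi^*=\frac12\|\mu\|^2$ is homogeneous of degree two. Hence $\theta=k/\|k\|$ follows the gradient flow of $\Phi^*$ on the unit sphere, and $\frac{d}{dt}\log\|k\|=-2\Phi^*(\theta)$. By (F1), $\theta$ converges to a critical point $\theta_*$, at which $\nabla\Phi^*=2\Phi^*\theta_*$.

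Suppose that $\Phi^*(\theta_*)>0$. Each $\partial_e\Phi^*$ is then nonzero, and it has the reference drop $u_e^*$ as a factor. Let $j$ be the unit flow along a path between two inputs, and put $z_e=j_e/u_e^*$. Moving from $\theta_*$ to $\theta_*+sz$ only adds the current $sj$, so it changes neither the reference voltages nor $\mu$. Hence $z\perp\theta_*$, and the loss at the normalized point is $\Phi^*(\theta_*)/(1+s^2\|z\|^2)$. So $\theta_*$ is linearly unstable, and by (F2) and a countable covering only a null set of orbits have such limits.

If $\Phi^*(\theta_*)=0$, then (F1) gives $\Phi^*(\theta)\le\|\dot\theta\|$ for large $t$, and the right side is integrable. Thus $\|k\|$ has a positive limit. ∎

**What remains open.** We do not know whether Theorem 7.6 holds for every target, or whether it holds for CL with several outputs. With several outputs and several examples at once, the Liouville theorem remains valid, but our estimate of $JHJ^\top$ in Lemma 7.1 no longer applies.
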